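# Introspective Forecasting with Rewinding Trials

Claude

*Autonomous unpublished manuscript*

**Abstract**

When announcing a forecast changes the outcome, must a learner experiment with every forecast it could announce? The known reduction from introspective to causal learning does so, and pays for each label. We show that the relevant cost is instead the number $q$ of probes needed to find a self-fulfilling label at a single state, even though a learner gets only one probe at each state it draws. Any efficient PAC learner for the dynamics, combined with any efficient $q$-probe fixed-point solver, yields an efficient introspective learner. Given a learner that needs about $d/\varepsilon$ examples, the reduction uses $\tilde O(q)\cdot d/\varepsilon$ trials, whereas step-by-step simulation uses $q^2d/\varepsilon$. We show that such a solver is also necessary, and that the bound is optimal up to factors polylogarithmic in $q$. For monotone responses, and for dynamics measured by their cardinality, we obtain bounds that are tight up to constants.

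## 1 Introduction

A published poll can move the vote that it estimates. Michael [2015] formalized learning in such circumstances as *introspective forecasting*: a prediction is recorded in the current state, and counts as correct only if it holds in the state that follows. The main theorem of that work says that introspective forecasting is feasible whenever the dynamics are causally learnable. Its algorithm announces uniformly random labels, and runs in time polynomial in the number $|\mathcal L|$ of labels. That number is exponential in the length of a forecast, and the paper leaves open whether structure in the labels permits a sub-linear, or even logarithmic, dependence.

We answer this question by strengthening the theorem. There are four contributions:

*(i)* a black-box reduction in which $|\mathcal L|$ is replaced by the probe count $q$ of any adaptive fixed-point solver, with an overhead nearly linear in $q$ (cf. Theorem 1), and a nearly matching lower bound (cf. Proposition 2);

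*(ii)* a converse, showing that for causally learnable dynamics, introspective learning and single-state fixed-point search have polynomially equivalent running times (cf. Theorem 2);

*(iii)* the optimal number of trials, $\Theta(d\log|\mathcal L|/\varepsilon)$, when responses are monotone and the dynamics have dimension $d$ (cf. Theorem 3);

*(iv)* the optimal number of trials, $\Theta(q\log|\mathcal T|/(\varepsilon\log q))$, in terms of the size of the class $\mathcal T$ of dynamics (cf. Theorem 4).

Optimality refers throughout to the worst case over environments with the given parameters, at a fixed confidence.

## 2 Overview

We first describe the obstacle, the way around it, and the relation to earlier work.

### 2.1 Randomized Trials

Each state $s$ has a response function $r_s$, which maps the announced label to the label that materializes. A correct forecast is a fixed-point of $r_s$. Michael [2015] trains a causal learner [Michael, 2011] on random announcements, to error $\varepsilon(1-\alpha)/|\mathcal L|$, where $\alpha$ is the probability that no fixed-point exists. The learned model is then searched exhaustively.

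A better distribution over labels cannot remove this cost. Suppose that every $r_s$ is non-decreasing, as in a bandwagon effect [Simon, 1954]. Binary search finds a fixed-point of one such function with logarithmically many probes. Yet any learner whose announcements ignore earlier outcomes may need a number of trials linear in $|\mathcal L|$ (cf. Proposition 2).

### 2.2 Rewinding Trials

Binary search cannot be run directly, because the learner may never see a state twice. It can instead learn to predict the answer to the solver's first probe, use that predictor to locate the second probe on fresh states, and continue in this way. This is the forward training idea of Ross and Bagnell [2010]. A single wrong answer can ruin the remainder of a run, so each of the $q$ predictors is trained to error $\varepsilon/q$. The total cost is quadratic in $q$.

We let most predictors be far less accurate, and repair their mistakes later. In round $i$, a new predictor answers the next probe and re-examines the preceding $b_i-1$ answers, where $b_i$ is the largest power of two dividing $i$. At the first disagreement, the run is rewound. A round of size $b_i$ costs in proportion to $b_i$, and we prove that a mistake in it loses at most $2b_i$ steps of progress. The average round size is logarithmic in $q$. The argument assumes no independence among the mistakes, which matters because a PAC learner may err on the same states repeatedly.

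Rewinding at several scales comes from interactive coding [Schulman, 1992], and our window sizes are those of binary indexed trees [Fenwick, 1994]. For monotone responses we adapt the backtracking binary search of Feige *et al.* [1994]. Our contribution is to make such error correction work against the errors of a PAC learner, with one observation per state.

### 2.3 Performative Prediction

Forecasts that affect outcomes are now widely studied as performative prediction [Perdomo *et al.*, 2020]. Kim and Perdomo [2023] learn optimal decision rules with complexity polynomial in the number of decisions. Perdomo [2025] obtains calibrated randomized forecasts from online algorithms. These works accommodate stochastic outcomes, which we do not. Our concern is exact fixed-points in very large label sets.

Reductions to online learning are also the usual remedy for compounding errors [Ross *et al.*, 2011]. They would require a stronger hypothesis here: if one-way functions exist, efficient PAC learnability does not imply efficient mistake-bounded learnability [Blum, 1994].

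### 2.4 Learning from Partial Feedback

Contextual bandit algorithms handle large action sets through linear structure [Zhu *et al.*, 2022] or through coverage conditions on an exploration distribution [Qin and Zhang, 2026]. Hanneke *et al.* [2026] nearly characterize realizable PAC learning with right-or-wrong feedback.

Closest to our work is that of Hutton *et al.* [2026], whose learner asks one binary question about the label of each example. They also train predictors of the answers on fresh data, and use them to halve an explicit list of $K$ candidates in $\log K$ stages. With question trees of depth $q$ and an answer class of dimension $d$, their bound has the form $O(qd\log^2K/\varepsilon)$. In our setting the candidates would be whole response functions, which can be exponentially many in $|\mathcal L|$ even when monotone. Theorem 1 keeps no list, and its logarithmic factors depend only on the solver's depth. For binary search, Theorem 3 pays one logarithm where stage-by-stage accounting pays two.

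## 3 Framework

We use the model of Michael [2015], suppressing the size index $n$. An **environment** has finite sets $\mathcal L$ of labels, $\mathcal S$ of states, $\mathcal F$ of features $f:\mathcal S\to\mathcal L$, and $\mathcal T$ of dynamics $t:\mathcal S\to\mathcal S$. A **recorder** is a function $\lhd:\mathcal S\times\mathcal L\to\mathcal S$. All these functions can be evaluated efficiently. The learner knows $\lhd$ and $f$. It does not know the target $t\in\mathcal T$ or the distribution $\mathcal D$ over $\mathcal S$.

In a **trial**, the learner receives a fresh $s\sim\mathcal D$, announces one label $l$, and observes $t(s\lhd l)$. The **response function** at $s$ is $r_s(l)=f(t(s\lhd l))$, and $\alpha$ is the probability that $r_s$ has no fixed-point. The **excess error** of $h:\mathcal S\to\mathcal L$ is the probability that $r_s$ has a fixed-point but $h(s)$ is not one. Thus, $h$ is introspectively $(1-\alpha-\varepsilon)$-accurate exactly when its excess error is at most $\varepsilon$. Throughout, $\varepsilon,\delta\in(0,1)$ and $\log$ has base two.

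Our reductions may model either the whole successor state or only its label. To cover both cases, fix a **view** $v$, equal to either the identity on $\mathcal S$ or $f$, and put $o_s(l)=v(t(s\lhd l))$.

**Definition 1 (Base Learner).** *A **base learner** with sample bound $m(\varepsilon,\delta)$ is an algorithm with the following property. For every $t\in\mathcal T$ and every distribution $\mathcal D'$ over $\mathcal S$, given at most $m(\varepsilon,\delta)$ independent pairs $\langle x,t(x)\rangle$ with $x\sim\mathcal D'$, it returns a function $g$ that, except with probability $\delta$, satisfies $\Pr_{x\sim\mathcal D'}[g(x)\ne v(t(x))]\le\varepsilon$.*

Causal learnability is the existence of an efficient base learner for the identity view. Extrospective learnability is the same for the view $f$.

The **DS dimension** of a class [Daniely and Shalev-Shwartz, 2014] is the largest number of points on which it realizes a *pseudo-cube*. This is a non-empty set of patterns in which every pattern has, for every point, a companion differing from it at that point only. Pabbaraju [2026, Corollary 1.1] proves that if $v\circ\mathcal T$ has DS dimension $d$, then some base learner, not necessarily efficient, has

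$$m(\varepsilon,\delta)=O\big((d+\log(2/\delta))/\varepsilon\big).\tag{1}$$

We use this result only to express our bounds in terms of $d$.

**Definition 2 (Probing Procedure).** *A **probing procedure** $\mathbb P$ of **depth** $\rho$ and **width** $w$ is a deterministic algorithm that receives a state $s$ and takes $\rho$ steps. In each step it names $w$ labels, based on $s$ and the earlier answers, and is told $o_s(l)$ for each of them. It then outputs a label $\mathbb P^t(s)$. Its **probe count** is $q=\rho w$. It is a **solver** if, for all $t\in\mathcal T$ and $s\in\mathcal S$, the label $\mathbb P^t(s)$ is a fixed-point of $r_s$ whenever one exists.*

Exhaustive search is a solver of depth $1$ and width $|\mathcal L|$. We shall sometimes give $\mathbb P$ false answers, or continue past its last step. By adding a clock and a default label, we may assume that it names $w$ labels, and has an output, after any sequence of purported answers.

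A **transcript** for $s$ is a sequence of entries. Each entry consists of the $w$ labels that $\mathbb P$ names after the preceding entries, together with purported answers for them. An entry is **truthful** if its answers agree with $o_s$. Let $c(\tau)$ be the length of the longest prefix of $\tau$ whose entries are all truthful. If $c(\tau)\ge\rho$, then the output of $\mathbb P$ on the first $\rho$ entries is $\mathbb P^t(s)$.

**Definition 3 (Rewinding).** *Let $b_i$ be the largest power of two dividing $i$. Given a state $s$ and functions $g_1,g_2,\ldots$, let $\tau_0(s)$ be empty, and obtain $\tau_i(s)$ from $\tau_{i-1}(s)$ as follows.*

*The **window** consists of the last $b_i-1$ entries, or all entries if there are fewer. If some entry in the window disagrees with $l\mapsto g_i(s\lhd l)$, then overwrite the answers of the earliest such entry by those of $g_i$, and delete all later entries. Otherwise, append the labels that $\mathbb P$ names next, with the answers of $g_i$.*

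*Let $W_i(s)$ be the set of labels that appear in the window or that $\mathbb P$ names next after $\tau_{i-1}(s)$. Round $i$ is **faulty** for $s$ if $g_i(s\lhd l)\ne o_s(l)$ for some $l\in W_i(s)$.*

Note that $1\le|W_i(s)|\le wb_i$, and that $W_i(s)$ depends only on $s$ and $g_1,\ldots,g_{i-1}$. The next result bounds the damage caused by an arbitrary pattern of faults.

**Proposition 1 (Progress Despite Faults).** *Fix $s$ and $g_1,\ldots,g_N$, and let $Z$ be the sum of $b_i$ over the rounds $i\le N$ that are faulty for $s$. Then $c(\tau_N(s))\ge N-2Z$.*

*Proof.* Write $c_i=c(\tau_i(s))$ and $e_i=|\tau_i(s)|-c_i$. We use three observations.

*(a)* Always $e_i\le e_{i-1}+1$, since $\tau_i(s)$ is a prefix of $\tau_{i-1}(s)$ followed by one entry.

*(b)* Always $c_i\ge c_{i-1}-b_i$, since entries before the window are untouched. If round $i$ is not faulty, then $c_i\ge c_{i-1}$, since only an untruthful entry can be overwritten.

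*(c)* If round $i$ is not faulty and $e_{i-1}<b_i$, then $e_i=0$ and $c_i=c_{i-1}+1$. Indeed, if $e_{i-1}=0$, then a truthful entry is appended. Otherwise the first untruthful entry lies in the window, and is the earliest one there that disagrees with $g_i$. It is corrected, and all later entries are deleted.

Say that a faulty round $j$ *shadows* the rounds $i$ with $j\le i<j+b_j$. A round is *clear* if no faulty round shadows it. Clear rounds are not faulty, and at least $N-Z$ of the rounds $1,\ldots,N$ are clear.

We claim that if $i$ is clear, then $i'=i-b_i$ is zero or clear. Note that $i'$ is a multiple of $2b_i$. Suppose that a faulty round $j$ shadows $i'$. If $j=i'$, then $b_j\ge2b_i$. If $j<i'$, then $i'$ lies strictly between consecutive multiples of $b_j$, so $b_j$ does not divide $i'$, and again $b_j\ge2b_i$. In both cases $j+b_j$ is a multiple of $2b_i$ that exceeds $i'$. Hence $j+b_j\ge i'+2b_i>i$, and $j$ shadows $i$, a contradiction.

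We now show by induction that *(c)* applies to every clear round $i$. The claim and the induction hypothesis, or $e_0=0$, give $e_{i-b_i}=0$. By *(a)*, $e_{i-1}\le b_i-1$, as required.

Thus each clear round increases $c_i$ by one. By *(b)*, all other rounds together decrease it by at most $Z$. So $c_N\ge(N-Z)-Z$. $\square$

## 4 Learnability

To ask how the cost of learning depends on the labels, we make that dependence a parameter. We also allow the recorders to be restricted, since properties such as monotonicity depend on how a forecast is recorded. Let

$$\nu=n+\log|\mathcal L|+\log|\mathcal S|+\log|\mathcal F|+\log|\mathcal T|.$$

**Definition 4 (Learnability Within a Budget).** *Let $\mathcal R$ be a family of pairs $\langle\lhd,f\rangle$. An **introspective learner** for $\mathcal R$ receives $n,\varepsilon,\delta$ and a pair in $\mathcal R$, and conducts trials. For every $t$ and $\mathcal D$, it returns a hypothesis of excess error at most $\varepsilon$, except with probability $\delta$. Given a known budget $\beta=\beta(n)\ge1$, the learner is **$\beta$-efficient** if both training and evaluating the hypothesis take time polynomial in $\nu,\beta,1/\varepsilon,1/\delta$.*

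The original definition takes all pairs and $\beta=|\mathcal L|$, while $\beta=1$ asks for polylogarithmic dependence on $|\mathcal L|$. The original also allows time polynomial in $1/(1-\alpha)$, which we shall not need, and in the logarithm of the number of all functions from $\mathcal S$ to $\mathcal L$. We omit the latter allowance, since it would permit enumerating $\mathcal S$, and we represent hypotheses by programs.

We begin with the limits on any learner. The proof follows the rare-points method of Ehrenfeucht *et al.* [1989], in the form used for partial feedback by Hanneke *et al.* [2026] and Hutton *et al.* [2026].

**Proposition 2 (Lower Bounds on the Number of Trials).** *Let $d\ge1$ and $16\le q\le K$ be integers, and let $\varepsilon\le1/4$ and $\delta<1/3$. Each item below holds for some environment and pair $\langle\lhd,f\rangle$ with $\mathcal L=\{1,\ldots,K\}$ and DS dimension at most $d$ under both views.*

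*(i) There is a solver with $q$ probes, $|\mathcal T|=q^d$, and every introspective learner needs more than $qd/(128\varepsilon)$ trials.*

*(ii) All response functions are non-decreasing, and every introspective learner needs more than $d\log K/(64\varepsilon)$ trials.*

*(iii) All response functions are non-decreasing, and every introspective learner whose announcements do not depend on earlier outcomes needs more than $Kd/(256\varepsilon)$ trials.*

*Proof.* For *(i)*, put $J=q$, and let $\phi_\theta(l)$ equal $l$ if $l=\theta$ and $(l\bmod K)+1$ otherwise. For *(ii)* and *(iii)*, put $J=K$ and $\phi_\theta(l)=l+\operatorname{sign}(\theta-l)$, which is non-decreasing in both $l$ and $\theta$. In all cases $\theta$ is the only fixed-point of $\phi_\theta$.

Let $\mathcal S=\{0,\ldots,d\}\times\mathcal L$, with $(j,l)\lhd l'=(j,l')$ and $f(j,l)=l$. The dynamics are $t(j,l)=(j,\phi_{\theta_j}(l))$, where $\theta_0=1$ and $\theta_1,\ldots,\theta_d$ range over $\{1,\ldots,J\}$.

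To bound the dimension, note that a pseudo-cube uses no point with $j=0$, and that its projection on any two of its points is a pseudo-cube. It therefore suffices to exclude two points with the same $j$. In *(i)*, each point has two possible responses at most, so some pattern makes the first point a fixed-point. Its companion at the second point would make both fixed-points, which is impossible. In the other cases the patterns form a chain in the coordinatewise order, whereas the two companions of the least pattern would be incomparable.

Let $\mathcal D$ put mass $4\varepsilon/d$ on each $(j,1)$ with $j\ge1$, and the remaining mass on $(0,1)$. Choose $\theta_1,\ldots,\theta_d$ independently and uniformly. Fix $j\ge1$, and condition on the learner's coins, the sequence of drawn states, and all parameters other than $\theta_j$. Let $u$ be the number of occurrences of $(j,1)$.

At each occurrence, one possible answer identifies $\theta_j$. There is one other possible answer in *(i)*, and at most two in *(ii)*. In *(iii)*, the $u$ announced labels are fixed, and only the position of $\theta_j$ relative to them is revealed. As $\theta_j$ varies, the number of possible histories is thus at most $u+1$, $2^{u+1}-1$, and $2u+1$, respectively. Each history leads to a correct forecast at $(j,1)$ for at most one value of $\theta_j$.

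Put $\gamma=q/8$, $(\log K)/4$, and $K/16$, respectively. If $u\le\gamma$, there are at most $J/4$ histories, so the forecast is correct with probability at most $1/4$. With at most $\gamma d/(16\varepsilon)$ trials, $\mathbb E[u]\le\gamma/4$, and so $\Pr[u>\gamma]\le1/4$.

The expected fraction of the $d$ states that are forecast wrongly is therefore at least $1/2$. This fraction exceeds $1/4$ with probability at least $1/3$, and then the excess error exceeds $\varepsilon$. By averaging, the same failure probability is attained by some fixed $t$. $\square$

We now turn Proposition 1 into a learner. Given $g_1,\ldots,g_{i-1}$, the set $W_i(s)$ can be computed for a fresh state without announcing anything. The single announcement available at that state can therefore be spent on training $g_i$.

**Theorem 1 (Sufficiency of a Solver).** *Let $\mathbb B$ be a base learner with sample bound $m$. Let $\mathbb P$ be a probing procedure for the same view, with depth $\rho$, width $w$, and $q=\rho w$. Put $N=2^{\lceil\log\rho\rceil+1}$ and $\lambda=4\log N+8$. There is an algorithm $\mathbb A$ that uses at most*

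$$\sum_{i=1}^{N}m\!\left(\frac{\varepsilon}{\lambda wb_i},\frac{\delta}{\lambda}\right)$$

*trials and, except with probability $\delta$, returns $h$ with $\Pr_{s\sim\mathcal D}[h(s)\ne\mathbb P^t(s)]\le\varepsilon$. In particular, if $\mathbb P$ is a solver, then $\mathbb A$ is an introspective learner. Moreover:*

*(i) if $\mathbb B$ is efficient, then $\mathbb A$ and $h$ run in time polynomial in $\nu,q,1/\varepsilon,1/\delta$ and the running time of $\mathbb P$;*

*(ii) if $m(\varepsilon',\delta')\le A(\delta')/\varepsilon'$ for all $\varepsilon',\delta'$, then $\mathbb A$ uses at most $q\lambda^2A(\delta/\lambda)/(2\varepsilon)$ trials. With the base learner of (1), this is*

$$O\!\left(\frac{q\log^2(2\rho)}{\varepsilon}\left(d+\log\frac{\log(4\rho)}{\delta}\right)\right).$$

*Proof.* Consider algorithm $\mathbb A$:

> For $i=1,\ldots,N$, run $\mathbb B$ with error parameter $\varepsilon/(\lambda wb_i)$ and confidence parameter $\delta/\lambda$, and call the result $g_i$. Supply each example through a fresh trial: receive $s$, compute $W_i(s)$ from $g_1,\ldots,g_{i-1}$, announce a uniformly random $l\in W_i(s)$, and pass $\langle s\lhd l,t(s\lhd l)\rangle$ to $\mathbb B$. Return the hypothesis $h$ that, on input $s$, computes $\tau_N(s)$ and gives the output of $\mathbb P$ on its first $\rho$ entries, or a default label if it has fewer entries.

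Conditioned on the earlier rounds, the examples in round $i$ are independent draws from a fixed distribution $\mathcal D_i$, labeled by $t$. Call the $i$-th run of $\mathbb B$ *unsuccessful* if the error of $g_i$ under $\mathcal D_i$ exceeds $\varepsilon/(\lambda wb_i)$. This has probability at most $\delta/\lambda$.

If round $i$ is faulty for $s$, then a random label in $W_i(s)$ exposes an error of $g_i$ with probability at least $1/(wb_i)$. Every successful run therefore satisfies

$$\Pr_{s\sim\mathcal D}[\text{round } i\text{ is faulty for }s]\le\varepsilon/\lambda.\tag{2}$$

Among $b_1,\ldots,b_N$, each value $2^j<N$ occurs $N/2^{j+1}$ times, and the value $N$ occurs once. Hence

$$\sum_{i=1}^Nb_i=\frac{N(\log N+2)}{2}=\frac{\lambda N}{8}.\tag{3}$$

Let $Z_0$ be the sum of $b_i$ over the unsuccessful runs. By (3), $\mathbb E[Z_0]\le\delta N/8$. By Markov's inequality, $Z_0\le N/8$ except with probability $\delta$. Fix any outcome of training for which this holds.

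Let $Z_1(s)$ be the sum of $b_i$ over the rounds that are faulty for $s$ and whose runs were successful. By (2) and (3), $\mathbb E_s[Z_1(s)]\le\varepsilon N/8$. So $Z_1(s)\le N/8$ outside a set of states of mass at most $\varepsilon$. For each state outside that set, Proposition 1 gives

$$c(\tau_N(s))\ge N-2\big(Z_0+Z_1(s)\big)\ge N/2\ge\rho,$$

and thus $h(s)=\mathbb P^t(s)$.

For *(i)*, the transcripts of a state are computed in one pass, with $O(N)$ runs of $\mathbb P$ and at most $w\lambda N/8$ evaluations of the functions $g_i$. Each $g_i$ is a standalone output of $\mathbb B$, so these evaluations are not nested. For *(ii)*, sum the sample bounds using (3) and $N<4\rho$. $\square$

Taking $\mathbb P$ to be exhaustive search recovers Theorem 1 of Michael [2015], with no dependence on $\alpha$. For solvers of bounded depth, the bound matches Proposition 2*(i)* up to a constant. For arbitrary depth, it matches up to a factor polylogarithmic in $\rho$, where forward training loses a factor $\rho$.

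As an example, consider forecasts of $k$ quantities, so that $\mathcal L=\{1,\ldots,K\}^k$, with responses that are monotone in the coordinatewise order. For fixed $k$, an efficient solver with $O(\log^kK)$ probes is known [Dang *et al.*, 2011]. Theorem 1 then replaces the factor $K^k$ by $\log^kK$, up to powers of $\log\log K$.

A solver may seem a strong assumption. The next result shows that every introspective learner contains one, if randomization is allowed.

**Theorem 2 (Necessary and Sufficient Learnability Condition).** *Suppose that $\mathcal T$ is causally learnable. For every family $\mathcal R$ and budget $\beta$, the following are equivalent:*

*(a) There is a $\beta$-efficient introspective learner for $\mathcal R$.*

*(b) There is a randomized algorithm, running in time polynomial in $\nu$ and $\beta$, with the following property. Given $n$, a pair in $\mathcal R$, a state $s$, and oracle access to $l\mapsto t(s\lhd l)$ for any $t\in\mathcal T$, it finds a fixed-point of $r_s$ with probability at least $1/2$ whenever one exists.*

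*The equivalence persists if the learner in (a) is also allowed time polynomial in $1/(1-\alpha)$.*

*Proof.* Assume *(a)*. Run the learner with $\varepsilon=\delta=1/2$, presenting $s$ in every trial and obtaining the outcomes from the oracle. Output $h(s)$, aborting if the time bound for $\alpha=0$ is exceeded. If $r_s$ has a fixed-point, then $\alpha=0$ for the distribution concentrated on $s$. Under that distribution, excess error at most $1/2$ means that $h(s)$ is a fixed-point. This proves *(b)*.

Assume *(b)*, and consider the following learner:

> Draw $\kappa=\lceil\log(4/(\varepsilon\delta))\rceil$ independent coin sequences, and fix them. Let $\mathbb P$ run the algorithm of *(b)* with each sequence, probe each returned label, and output the first one confirmed to be a fixed-point, or a default label if there is none. Apply Theorem 1 to $\mathbb P$ and the causal learner, with the identity view and parameters $\varepsilon/2,\delta/2$.

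After padding, $\mathbb P$ is a probing procedure of width one, with polynomial depth and running time. At each state that has a fixed-point, it fails with probability at most $2^{-\kappa}\le\varepsilon\delta/4$ over the coins. By Markov's inequality, the excess error of $\mathbb P^t$ is at most $\varepsilon/2$, except with probability $\delta/2$. Theorem 1 and a union bound give *(a)*. $\square$

With $\beta=1$, this determines exactly when causal learnability yields introspective learnability in time polylogarithmic in the number of labels.

The logarithmic factors in Theorem 1 pay for re-examining long windows. They disappear for monotone responses, because two probes suffice to check that a search interval is still usable.

**Theorem 3 (Optimal Learning of Monotone Responses).** *Let $\mathcal L=\{1,\ldots,K\}$ with $K\ge2$, and suppose that all response functions are non-decreasing. Any base learner for the view $f$ yields an introspective learner that uses at most*

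$$2\lceil\log K\rceil\cdot m(\varepsilon/24,\delta/8)$$

*trials, and is $1$-efficient if the base learner is efficient. With (1), it uses $O(\log K\cdot(d+\log(2/\delta))/\varepsilon)$ trials.*

*Proof.* Form an infinite tree of intervals with root $[1,K]$. For a node $[x,y]$, put $z=\lfloor(x+y)/2\rfloor$. If $x<y$, its children are $[x,z]$ and $[z+1,y]$. If $x=y$, its only child is a copy of itself. All nodes at depth at least $H=\lceil\log K\rceil$ are singletons. Put $N=2H$, and consider the following learner:

> Each state starts at the root. In round $i=1,\ldots,N$, train $g_i$ with parameters $\varepsilon/24,\delta/8$. In each trial, compute the current node $[x,y]$ of the drawn state from $g_1,\ldots,g_{i-1}$, and announce a uniformly random label from $\{x,y,z\}$.
>
> The function $g_i$ moves a state $s$ as follows. If its node is not the root, and $g_i(s\lhd x)<x$ or $g_i(s\lhd y)>y$, move to the parent. Otherwise move to a child. When there are two children, choose the left one exactly if $g_i(s\lhd z)\le z$. Let $h(s)$ be the left endpoint of the node reached after $N$ rounds.

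Call round $i$ faulty for $s$ if $g_i(s\lhd l)\ne r_s(l)$ for some $l\in\{x,y,z\}$. By Markov's inequality, at most $N/8$ runs of the base learner are unsuccessful, except with probability $\delta$. Each successful run gives a round that is faulty on states of mass at most $\varepsilon/8$. By Markov's inequality again, all states outside a set of mass $\varepsilon$ then have at most $N/4$ faulty rounds in total. Fix such a state $s$.

Call $[x,y]$ *valid* if $r_s(x)\ge x$ and $r_s(y)\le y$. The root is valid. Among the non-root nodes on the path from the root to the current node, let $\Phi$ be the number of valid nodes minus the number of invalid ones. Initially $\Phi=0$, and every move changes it by exactly one.

A round that is not faulty increases $\Phi$. From an invalid node, it moves to the parent. From a valid node, it moves to a valid child. This is immediate for a copy or a left child, and a right child is chosen only when $r_s(z+1)\ge r_s(z)\ge z+1$.

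At the end, $\Phi\ge N-2(N/4)=H$. The path therefore contains a valid node at depth at least $H$. That node is a singleton $[x,x]$ with $r_s(x)=x$, and all its descendants are copies of it. So $h(s)=x$. $\square$

Proposition 2*(ii)* shows that this bound is optimal. Proposition 2*(iii)* shows that its dependence on $K$ is exponentially better than that of any single randomized trial design.

Finally, we obtain a tight bound for arbitrary solvers when the dynamics are measured by $|\mathcal T|$ and computation is unrestricted. The learner adapts the halving algorithm [Littlestone, 1988]. Its saving of a factor $\log q$ parallels a known saving in exact learning from queries [Hegedüs, 1995].

**Theorem 4 (Optimal Learning w.r.t. $|\mathcal T|$).** *If there is a solver with probe count $q\ge2$, then there is an introspective learner whose number of trials is*

$$M=\left\lceil\frac{4q}{\varepsilon}\left(\frac{2\ln|\mathcal T|}{\ln q}+\ln\frac1\delta\right)\right\rceil.$$

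*Proof.* Let $\mathbb P$ be the solver. Let $V_i$ be the set of dynamics consistent with the first $i$ trials, so that $V_0=\mathcal T$ and $t\in V_i$. Let $g_i(x)$ be a most frequent value of $v(t'(x))$ over $t'\in V_{i-1}$. Running $\mathbb P$ on $s$ with the answers of $g_i$ determines a set $Q_i(s)$ of at most $q$ probed labels, and an output $h_i(s)$. Call $l$ *contested* at $s$ if at most a $1-q^{-1/2}$ fraction of $V_{i-1}$ gives the value $g_i(s\lhd l)$. Consider the following learner:

> In trial $i=1,\ldots,M$, receive $s$. Announce a contested label in $Q_i(s)$ if there is one, and a uniformly random label in $Q_i(s)$ otherwise. Return the pointwise plurality vote $h$ of $h_1,\ldots,h_M$.

Call $i$ faulty for $s$ if $g_i(s\lhd l)\ne o_s(l)$ for some $l\in Q_i(s)$, and let $p_i$ be the mass of such states. If $i$ is not faulty for $s$, then $h_i(s)=\mathbb P^t(s)$. Define

$$Y_i=\min\left\{1,\ \frac{2\ln(|V_{i-1}|/|V_i|)}{\ln q}\right\}\in[0,1].$$

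By telescoping, $\sum_iY_i\le2\ln|\mathcal T|/\ln q$.

If a contested label is announced, any answer removes at least a $q^{-1/2}$ fraction of $V_{i-1}$. Then $Y_i\ge\min\{1,2/(\sqrt q\ln q)\}\ge1/q$. If no label is contested and $i$ is faulty for $s$, then with probability at least $1/q$ the answer contradicts $g_i$. In that event less than a $q^{-1/2}$ fraction survives, and $Y_i=1$. So the expectation $\mu_i$ of $Y_i$, conditioned on the earlier trials, is at least $p_i/q$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, the conditional expectation of $\exp(\mu_i/2-Y_i)$ is at most one. Applying Markov's inequality to the product of these terms gives $\sum_i\mu_i/2\le\sum_iY_i+\ln(1/\delta)$, except with probability $\delta$. In that case,

$$\sum_{i=1}^Mp_i\le2q\left(\frac{2\ln|\mathcal T|}{\ln q}+\ln\frac1\delta\right)\le\frac{\varepsilon M}{2}.$$

If $h(s)\ne\mathbb P^t(s)$, then at least $M/2$ indices are faulty for $s$. Such states have mass at most $\varepsilon$. $\square$

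In Proposition 2*(i)* we have $d=\ln|\mathcal T|/\ln q$, so the two bounds agree up to a constant factor.

## 5 Conclusions

For causally learnable dynamics, introspective forecasting is as hard, up to polynomial factors, as finding a fixed-point at one state that can be probed repeatedly. The restriction to one announcement per state raises the cost of learning the dynamics by a factor only nearly linear in the number of probes. Since Theorem 1 reproduces the output of any probing procedure, it applies equally to procedures that seek an approximate fixed-point, or a preferred one among several.

Two quantitative questions remain open. For general deep solvers, our upper and lower bounds in terms of the DS dimension differ by a factor polylogarithmic in the depth. Theorems 3 and 4 close the gap in their settings, but we do not know whether $O(qd/\varepsilon)$ trials always suffice. We have also not determined the optimal dependence on $\delta$.

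A further direction concerns the model. Our repairs rely on each probe having one correct answer, given by dynamics in a known class. Stochastic or misspecified dynamics would call for a different test of when to rewind.

## References

[Blum, 1994] Avrim Blum. Separating Distribution-Free and Mistake-Bound Learning Models over the Boolean Domain. *SIAM Journal on Computing*, 23(5):990–1000, 1994.

[Dang *et al.*, 2011] Chuangyin Dang, Qi Qi, and Yinyu Ye. *Computational Models and Complexities of Tarski's Fixed Points*. Technical Report, Stanford University, 2011.

[Daniely and Shalev-Shwartz, 2014] Amit Daniely and Shai Shalev-Shwartz. Optimal Learners for Multiclass Problems. In *Proc. COLT*, 2014.

[Ehrenfeucht *et al.*, 1989] Andrzej Ehrenfeucht, David Haussler, Michael Kearns, and Leslie Valiant. A General Lower Bound on the Number of Examples Needed for Learning. *Information and Computation*, 82(3):247–261, 1989.

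[Feige *et al.*, 1994] Uriel Feige, Prabhakar Raghavan, David Peleg, and Eli Upfal. Computing with Noisy Information. *SIAM Journal on Computing*, 23(5):1001–1018, 1994.

[Fenwick, 1994] Peter Fenwick. A New Data Structure for Cumulative Frequency Tables. *Software: Practice and Experience*, 24(3):327–336, 1994.

[Hanneke *et al.*, 2026] Steve Hanneke, Qinglin Meng, Shay Moran, and Amirreza Shaeiri. PAC Learning with Bandit Feedback: Sharp Sample Complexity in the Realizable Setting. arXiv:2605.25678, 2026.

[Hegedüs, 1995] Tibor Hegedüs. Generalized Teaching Dimensions and the Query Complexity of Learning. In *Proc. COLT*, 1995.

[Hutton *et al.*, 2026] Chase Hutton, Adam Melrod, and Han Shao. PAC Learning with Query Feedback. arXiv:2610.24332, 2026.

[Kim and Perdomo, 2023] Michael Kim and Juan Perdomo. Making Decisions under Outcome Performativity. In *Proc. ITCS*, 2023.

[Littlestone, 1988] Nick Littlestone. Learning Quickly when Irrelevant Attributes Abound: A New Linear-Threshold Algorithm. *Machine Learning*, 2(4):285–318, 1988.

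[Michael, 2011] Loizos Michael. Causal Learnability. In *Proc. IJCAI*, 2011.

[Michael, 2015] Loizos Michael. Introspective Forecasting. In *Proc. IJCAI*, 2015.

[Pabbaraju, 2026] Chirag Pabbaraju. The Optimal Sample Complexity of Multiclass and List Learning. arXiv:2604.24749, 2026.

[Perdomo, 2025] Juan Perdomo. Revisiting the Predictability of Performative, Social Events. In *Proc. ICML*, 2025.

[Perdomo *et al.*, 2020] Juan Perdomo, Tijana Zrnic, Celestine Mendler-Dünner, and Moritz Hardt. Performative Prediction. In *Proc. ICML*, 2020.

[Qin and Zhang, 2026] Hao Qin and Chicheng Zhang. Taming the Monster Every Context: Complexity Measure and Unified Framework for Offline-Oracle Efficient Contextual Bandits. arXiv:2602.09456, 2026.

[Ross and Bagnell, 2010] Stéphane Ross and Drew Bagnell. Efficient Reductions for Imitation Learning. In *Proc. AISTATS*, 2010.

[Ross *et al.*, 2011] Stéphane Ross, Geoffrey Gordon, and Drew Bagnell. A Reduction of Imitation Learning and Structured Prediction to No-Regret Online Learning. In *Proc. AISTATS*, 2011.

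[Schulman, 1992] Leonard Schulman. Communication on Noisy Channels: A Coding Theorem for Computation. In *Proc. FOCS*, 1992.

[Simon, 1954] Herbert Simon. Bandwagon and Underdog Effects and the Possibility of Election Predictions. *The Public Opinion Quarterly*, 18(3):245–253, 1954.

[Zhu *et al.*, 2022] Yinglun Zhu, Dylan Foster, John Langford, and Paul Mineiro. Contextual Bandits with Large Action Spaces: Made Practical. In *Proc. ICML*, 2022.
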